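# Deterministic PAC-Bayes without a posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalisation bounds of Clerico, Farghly, Deligiannidis, Guedj and Doucet for gradient descent and gradient flow. The failure of such a bound is a pointwise upper bound on the initial density, and one substitution integrates it. The argument involves no posterior density, continuity equation or conditioning. For gradient descent it gives a slightly sharper inequality, for a range of step sizes twice as large. For gradient flow we take "twice differentiable" to include local boundedness of the Hessian, as holds for every $C^2$ objective, and we show that the statement is false if this condition is dropped.

## 1 Introduction

PAC-Bayesian theory controls the generalisation error of a randomised learning algorithm by comparing the law of its output, the posterior, with a prior chosen independently of the data. Its disintegrated versions concern a single draw of the output (Catoni, 2007; Blanchard and Fleuret, 2007; Rivasplata et al., 2020; Viallard et al., 2024). Clerico et al. (2025) observed that a random initialisation is enough to bring gradient methods within this theory. They obtained two main bounds, one for gradient flow and one for gradient descent, which can be evaluated from a single training run. Both proofs track the density of the parameters through training and then insert it in a change of measure. In discrete time this density need not exist, so they condition on the trajectory being well behaved and remove the conditioning afterwards.

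Here, we prove both bounds without studying the law of the trained parameters. When the bound fails at an initialisation, the initial density there is smaller than an expression of the form $g(F(h))\,|\det\nabla F(h)|$, where $F$ is the training map. If $F$ is injective, this expression has integral at most $\int g$. This takes care of the whole probabilistic argument (Lemma 1). What remains for each algorithm is to check injectivity and compute a determinant.

Theorem 3 contains the original discrete-time result under its stated hypotheses. Theorem 2 is the continuous-time result, with the regularity of the objective made precise. The proofs rest on one half of the usual change of variables formula, which we prove in Appendix A for completeness. Appendix B, on which none of the bounds depends, shows that the mere existence of second derivatives does not suffice in continuous time.

## 2 Notation and setting

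We keep the notation of Clerico et al. (2025). The dataset $s\sim\mu^m$ consists of $m$ independent examples from a law $\mu$ on $\mathcal Z$. Hypotheses belong to a Borel set $\mathcal H\subseteq\mathbb R^d$. A loss $\ell:\mathcal H\times\mathcal Z\to\mathbb R$ defines the empirical and population losses
$$\mathcal L_s(h)=\frac1m\sum_{z\in s}\ell(h,z)\,,\qquad \mathcal L_{\mathcal Z}(h)=\int_{\mathcal Z}\ell(h,z)\,\mathrm d\mu(z)\,.$$
Training uses an objective $\mathcal C_s$, which may differ from $\mathcal L_s$, and takes place in $\mathcal H$. It starts from a point $h_0$, independent of $s$, whose Lebesgue density $\rho_0$ is strictly positive on $\mathcal H$. Probabilities refer to $(s,h_0)\sim\mu^m\otimes\rho_0$. As usual, sets and maps that depend on $s$ are taken to be jointly measurable.

Throughout, $\Psi:\mathbb R^2\to\mathbb R$ is any measurable function, and we set
$$\Psi_s(h)=\Psi\big(\mathcal L_s(h),\mathcal L_{\mathcal Z}(h)\big)\,,\qquad g_s(h)=\rho_0(h)\,e^{m\Psi_s(h)}\,,\qquad \xi=\int_{\mathcal Z^m}\int_{\mathcal H}g_s(h)\,\mathrm dh\,\mathrm d\mu^m(s)\,.$$
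We assume $\xi<\infty$, since otherwise the bounds are trivial, and we let $-\log0=+\infty$.

We use the following textbook fact (Fremlin, 2001, Theorem 263D; see also Appendix A). If $D\subseteq\mathbb R^d$ is Borel, $F:D\to\mathcal H$ is injective and differentiable, and $g\geq0$ is Borel, then
$$\int_D g(F(h))\,|\det\nabla F(h)|\,\mathrm dh\leq\int_{\mathcal H}g(h)\,\mathrm dh\,.\tag{1}$$
Differentiability is only needed relative to $D$. That is, $\nabla F$ is a measurable matrix field such that $F(h')-F(h)=\nabla F(h)(h'-h)+o(\|h'-h\|)$ as $h'\to h$ within $D$.

## 3 A disintegrated bound for injective training maps

**Lemma 1.** *For each $s$, let $D_s\subseteq\mathcal H$ be Borel and let $F_s:D_s\to\mathcal H$ be injective and differentiable. For any $\delta\in(0,1)$, the probability that $h_0\in D_s$ and*
$$m\Psi_s(F_s(h_0))>\log\frac{\rho_0(h_0)}{\rho_0(F_s(h_0))}-\log|\det\nabla F_s(h_0)|+\log\frac\xi\delta\tag{2}$$
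*is at most $\delta$.*

**Proof.** Let $B_s$ be the set of $h_0\in D_s$ satisfying (2). After exponentiation, (2) reads
$$\rho_0(h_0)<\frac\delta\xi\,g_s(F_s(h_0))\,|\det\nabla F_s(h_0)|\,.$$
Integrating over $B_s$ and using (1) gives
$$\rho_0(B_s)\leq\frac\delta\xi\int_{\mathcal H}g_s(h)\,\mathrm dh\,.\tag{3}$$
The average over $s$ of the right-hand side is $\delta$. ∎

## 4 Continuous-time gradient flows

Fix $T>0$ and consider $\partial_th_t=-\nabla\mathcal C_s(h_t)$. As in Clerico et al. (2025), solutions are assumed to exist in $\mathcal H$ up to time $T$, for every dataset and initialisation.

**Theorem 2.** *Let each $\mathcal C_s$ be twice differentiable, with locally bounded Hessian, on an open set containing $\mathcal H$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Psi\big(\mathcal L_s(h_T),\mathcal L_{\mathcal Z}(h_T)\big)\leq\frac1m\left(\log\frac{\rho_0(h_0)}{\rho_0(h_T)}+\int_0^T\Delta\mathcal C_s(h_t)\,\mathrm dt+\log\frac\xi\delta\right).\tag{4}$$

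The Hessian need not be continuous, and its local bounds may depend on $s$. The original statement says only "twice differentiable". Proposition 4 shows that (4) can fail if those words are read with no further regularity.

**Proof of Theorem 2.** By Lemma 1 with $D_s=\mathcal H$, it suffices to show that $F_s:h_0\mapsto h_T$ is injective and differentiable, with
$$\det\nabla F_s(h_0)=\exp\Big(-\int_0^T\Delta\mathcal C_s(h_t)\,\mathrm dt\Big)\,.\tag{5}$$
For $C^2$ objectives this is Liouville's classical formula. We verify it under the present hypothesis.

Fix a trajectory $h_t$, put $H_t=\nabla^2\mathcal C_s(h_t)$, and let $M$ bound the Hessian within some distance $r>0$ of the trajectory. Any other trajectory $h_t+u_t$ satisfies $\|\partial_tu_t\|\leq M\|u_t\|$ while $\|u_t\|\leq r$. Grönwall's inequality, run backwards, shows that $u_T=0$ forces $u_0=0$, so $F_s$ is injective.

Run forwards, it gives $\|u_t\|\leq e^{MT}\|u_0\|$ for small $u_0$. Hence $\partial_tu_t=-H_tu_t+e_t$, where $\|e_t\|/\|u_0\|$ is uniformly bounded and tends to zero for each $t$ as $u_0\to0$. Let $Y_t$ solve $Y_t=\mathrm{Id}-\int_0^tH_\tau Y_\tau\,\mathrm d\tau$. By Grönwall's inequality and dominated convergence,
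$$\|u_T-Y_Tu_0\|\leq e^{MT}\int_0^T\|e_t\|\,\mathrm dt=o(\|u_0\|)\,,$$
so $\nabla F_s(h_0)=Y_T$. Finally, multilinearity of the determinant gives $\partial_t\det Y_t=-(\operatorname{tr}H_t)\det Y_t$ for almost every $t$, which integrates to (5). ∎

## 5 Discrete-time gradient descent

Now fix $K\geq1$ and step sizes $\eta_k\geq0$, and let $h_{k+1}=h_k-\eta_k\nabla\mathcal C_s(h_k)$ for $0\leq k<K$. An objective is $M$-smooth on a set if its gradient is $M$-Lipschitz there.

**Theorem 3.** *Let each $\mathcal C_s$ be twice differentiable and $M$-smooth on a Borel set $A_s\subseteq\mathcal H$, and let $\eta_kM<1$ for all $k$. Fix $\delta\in(0,1)$, and suppose that $h_0,\dots,h_{K-1}\in A_s$ with probability at least $1-\delta/2$. Then, with probability at least $1-\delta$,*
$$\Psi\big(\mathcal L_s(h_K),\mathcal L_{\mathcal Z}(h_K)\big)\leq\frac1m\left(\log\frac{\rho_0(h_0)}{\rho_0(h_K)}-\sum_{k=0}^{K-1}\operatorname{tr}\log\big(\mathrm{Id}-\eta_k\nabla^2\mathcal C_s(h_k)\big)+\log\frac{2\xi}\delta\right).\tag{6}$$

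The original theorem requires $\eta_kM\leq1/2$ and has an additional term $+\delta$ inside the parentheses, so it follows from this one.

**Proof of Theorem 3.** Let $D_s=\{h_0:h_0,\dots,h_{K-1}\in A_s\}$, which is Borel because the updates are continuous on $A_s$. Each update is injective on $A_s$, since it sends two points $h,h'$ to points at distance at least $(1-\eta_kM)\|h-h'\|$. Thus $F_s:h_0\mapsto h_K$ is injective on $D_s$. By the chain rule it is differentiable there, with
$$\det\nabla F_s(h_0)=\prod_{k=0}^{K-1}\det\big(\mathrm{Id}-\eta_k\nabla^2\mathcal C_s(h_k)\big)\,.$$
Apply Lemma 1 with $\delta/2$ and use $\log\det=\operatorname{tr}\log$. The probability that $h_0\in D_s$ and (6) fails is at most $\delta/2$, and so is the probability that $h_0\notin D_s$. ∎

We remark that the matrix logarithms in (6) are almost surely well defined on $D_s$, even when $A_s$ is not open. Smoothness gives $\|\nabla^2\mathcal C_s\|\leq M$ at every density point of $A_s$, hence outside a null set. The preimage of that set in $D_s$ under $h_0\mapsto h_k$ is null, because this map has a Lipschitz inverse.

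## 6 Extension to other dynamics

Neither proof uses the fact that the update is a gradient. Consider $h_{k+1}=h_k+V_s(h_k;k)$, where $V_s(\cdot\,;k)$ is differentiable on $A_s$ with Lipschitz constant below $1$. The proof of Theorem 3 gives (6) with $\nabla V_s(h_k;k)$ in place of $-\eta_k\nabla^2\mathcal C_s(h_k)$, the logarithm being defined by its power series. Similarly, consider $\partial_th_t=V_s(h_t;t)$, where $V_s$ is differentiable in $h$ and $\nabla V_s$ is locally bounded in $(h,t)$. The proof of Theorem 2 gives (4) with $-\nabla\cdot V_s(h_t;t)$ in place of $\Delta\mathcal C_s(h_t)$.

**Mini-batches.** The right-hand side of (3) does not involve $F_s$ or $D_s$. Both may therefore depend on a further random variable $\omega$, provided that $h_0$ is independent of $(s,\omega)$. Taking $\omega$ to be the sequence of batches covers stochastic gradient descent.

**Momentum.** Let $\mathcal H=\mathbb R^d$, and consider $v_{k+1}=\gamma_kv_k-\eta_k\nabla\mathcal C_s(h_k)$ and $h_{k+1}=h_k+v_{k+1}$, with $\gamma_k>0$ and $\mathcal C_s$ twice differentiable. Each step is a composition of two triangular bijections of $\mathbb R^{2d}$, with Jacobian determinants $\gamma_k^d$ and $1$. If $(h_0,v_0)$ has a positive density $\rho_0$, Lemma 1 shows that, with probability at least $1-\delta$,
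$$m\Psi_s(h_K)\leq\log\frac{\rho_0(h_0,v_0)}{\rho_0(h_K,v_K)}+d\sum_{k=0}^{K-1}\log\frac1{\gamma_k}+\log\frac\xi\delta\,.$$
There is no restriction on the step sizes.

## 7 Comparison with earlier work

### 7.1 Comparison with the original proofs

The bounds, the idea of using the initial distribution as a reference measure, and the injectivity estimate for a gradient step are due to Clerico et al. (2025). Theirs are the only earlier proofs of these theorems that we know.

In discrete time, they condition on $h_0\in D_s$, show by induction that the conditional laws of the iterates have densities, and compute these by a change of variables at every step. They then change measure, apply Markov's inequality, estimate the normalising term $-\log\rho_0(D_s)$, and undo the conditioning. We replace all of these steps by the integration leading to (3). The saving comes from the fact that a posterior must have total mass one, whereas (1) holds on any Borel set without normalisation.

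This also avoids a delicate point. Their estimate $-\log\rho_0(D_s)\leq\delta$ uses $\rho_0(D_s)\geq1-\delta/2$ for the given dataset, while the hypothesis provides this only on average over $s$. In our proof the term never appears.

In continuous time, they quote the continuity equation for the density $\rho_t$ of $h_t$, differentiate $\rho_t$ along a trajectory, and make a separate change of measure argument. The differentiation presupposes a regularity of $\rho_t$ that the hypotheses do not supply, as $\rho_0$ may be discontinuous. Formula (5) is the counterpart of their density identity, but it comes from a linear ordinary differential equation along one trajectory and does not involve $\rho_0$. The rest is the same lemma as in discrete time.

### 7.2 Comparison with related techniques

Lemma 1 plays the role of the disintegrated PAC-Bayes inequalities cited in the introduction, although it does not use them. The weight $g(F(h))\,|\det\nabla F(h)|/\rho_0(h)$ behind it is familiar from importance sampling, and is the basis of the targeted free energy perturbation identity of Jarzynski (2002). In that language, (3) is a tail bound for the generalised work. Jacobian determinants are also central to normalising flows (Rezende and Mohamed, 2015), which Huang et al. (2019) used to parameterise PAC-Bayesian posteriors. Our contribution is to observe that applying this weight directly to the training map removes the posterior from the proofs.

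## 8 Conclusion

The deterministic PAC-Bayes bounds follow from integrating their own failure condition. The training algorithm enters only through the injectivity and the Jacobian of the map from initialisation to output. Any other optimiser for which these can be controlled is covered by the same lemma.

## Appendix A: Proof of the substitution inequality

Inequality (1) is classical. We derive it here from Fatou's lemma, writing $|\cdot|$ also for Lebesgue measure.

It suffices to show that $\int_{F^{-1}(B)}|\det\nabla F|\leq|B|$ for every Borel set $B\subseteq\mathbb R^d$. By regularity of Lebesgue measure and monotone convergence, we may take $B$ open and $D$ compact. Then $F^{-1}$ is continuous on $F(D)$. Let $Q_n(h)$ be the half-open dyadic cube of side $2^{-n}$ containing $F(h)$, and put
$$f_n(h)=\mathbf 1\{Q_n(h)\subseteq B\}\,\frac{|Q_n(h)|}{|F^{-1}(Q_n(h))|}\in[0,\infty]\,,$$
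with $0\cdot\infty=0$. The preimage of each dyadic cube $Q\subseteq B$ of side $2^{-n}$ contributes at most $|Q|$ to the integral of $f_n$, so $\int_Df_n\leq|B|$.

Suppose that $F(h)\in B$ and that $J=\nabla F(h)$ is invertible. The sets $F^{-1}(Q_n(h))$ shrink to $h$, and their points $h'$ satisfy
$$h'-h=J^{-1}\big(F(h')-F(h)\big)+o(\|h'-h\|)\,.$$
This first gives $\|h'-h\|=O(2^{-n})$. It then shows that $F^{-1}(Q_n(h))$ lies within distance $o(2^{-n})$ of a translate of the parallelepiped $J^{-1}Q_n(h)$, whose volume is $|Q_n(h)|/|\det J|$. Hence $\liminf_nf_n(h)\geq|\det J|$, which is also trivially true when $J$ is singular. Fatou's lemma completes the proof. ∎

## Appendix B: A comment on the regularity of the objective

**Proposition 4.** *There is an everywhere twice differentiable objective on $\mathbb R^2$, independent of $s$, with the following properties. Its gradient flow exists for all positive times and is unique from every initial point, and its Laplacian is bounded along each trajectory. Yet (4) fails with probability greater than $\delta$, for Gaussian $\rho_0$, a loss with values in $\{0,1\}$, and suitable $T$, $\Psi$ and $\delta$.*

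The flow will send a set of positive measure into a null set. The idea of translating the pieces of a Cantor set, one generation at a time, is borrowed from Kumar (2023). We adapt it to a differentiable gradient field with unique trajectories.

**Proof.** *Two Cantor sets.* For $a\in\{0,1\}^{\mathbb N}$ and $0\leq j\leq\infty$, let
$$x_j(a)=\sum_{i\geq1}a_i4^{-i}+\sum_{1\leq i\leq j}a_i2^{-i}\,.$$
The set $N$ of all $x_0(a)$ is compact and null. Let $\Gamma$ be the set of all $x_\infty(a)$. For $j\geq1$, the $2^{j-1}$ *intervals of level $j$* are the intervals $[p,q]$ with
$$p=\sum_{i<j}a_i(2^{-i}+4^{-i})\,,\qquad q=p+2^{1-j}+\tfrac43\,4^{-j}\,.$$
They are more than $2\cdot4^{-j}$ apart, and their unions decrease to $\Gamma$. Thus $|\Gamma|=1$.

Choose a smooth $v_j:\mathbb R\to[0,2^{-j}]$ that vanishes outside the intervals $[p,q+4^{-j}]$. On each $[p,q]$ of level $j$, we require it to be non-decreasing, equal to $0$ on $[p,p+4^{-j}/3]$, and equal to $2^{-j}$ on $[p+4^{-j},q]$. The time-one flow of $-v_j$ then carries $x_j(a)$ to $x_{j-1}(a)$, passing only through points where $v_j'=0$.

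*The objective.* Take a smooth $\beta\geq0$ with compact support in $(0,1)$ and integral $1$. Define $\theta(\sigma,w)$ by $\partial_w\theta=\beta(\theta)$ and $\theta(\sigma,0)=\sigma$. Then $\theta$ is smooth, $\partial_\sigma\theta>0$, and $\theta=\sigma$ for $\sigma$ near $0$ or $1$. Moreover $\partial_w\theta=\beta(\sigma)\partial_\sigma\theta$, since both sides solve $\partial_wy=\beta'(\theta)y$ with initial value $\beta(\sigma)$.

Write $h=(r,x)$. On the $j$-th strip $\frac1{j+1}\leq r\leq\frac1j$, of width $l_j=\frac1{j(j+1)}$, set
$$\sigma=\frac{r-\frac1{j+1}}{l_j}\,,\qquad W_j(x)=-\frac1{l_j^2}\int_0^xv_j\,,\qquad U(r,x)=\frac1{j+1}+l_j\,\theta\big(\sigma,W_j(x)\big)\,.$$
Put $U=r$ for $r\notin(0,1)$, and let $\mathcal C_s=-U$. The function $U$ is smooth away from $r=0$, and on the $j$-th strip
$$\nabla U=\partial_\sigma\theta\cdot\Big(1,\,-\frac{\beta(\sigma)v_j(x)}{l_j}\Big)\,,\qquad\Delta U=\frac{\partial_\sigma^2\theta}{l_j}+l_j(W_j')^2\,\partial_w^2\theta-\frac{v_j'}{l_j}\,\partial_w\theta\,.$$

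Since $v_j$ is supported in $[0,2]$, both $W_j$ and $W_j'$ are uniformly $O(j^42^{-j})$. So are $\theta-\sigma$, $\partial_\sigma\theta-1$ and $\partial^2_\sigma\theta$, which vanish at $w=0$. It follows that $|U-r|+\|\nabla U-(1,0)\|=o(r)$ as $r\downarrow0$, uniformly in $x$. Hence $U$ is twice differentiable on the line $r=0$ as well, with zero Hessian there. The same estimates show that $\nabla U$ is bounded, that $\partial_rU\geq c$ for some $c>0$, and that $\Delta U$ is bounded, uniformly in $j$, wherever $v_j'=0$.

*The flow.* As $\nabla U$ is bounded and continuous, global solutions exist. Each follows a graph $x(r)$, which determines its time parameterisation. The graph is horizontal outside $0<r<1$ and solves $\mathrm dx/\mathrm d\sigma=-\beta(\sigma)v_j(x)$ on the $j$-th strip. Crossing that strip therefore applies the time-one flow of $-v_j$.

Uniqueness needs checking only for graphs leaving a point $(0,x_*)$. If $x_*\notin\Gamma$, all but finitely many $v_j$ vanish on a fixed neighbourhood of $x_*$. The graph is then initially horizontal, so it is unique and $\Delta U$ is bounded along it.

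If $x_*=x_\infty(a)$, let $[p,q]$ be its interval of level $j$. Any graph from $(0,x_*)$ stays in $[p,q]$ for $r\leq1/j$, because $x(r)$ is non-increasing and every $v_i$ with $i\geq j$ vanishes on $[p-4^{-j},p]$. Since $v_j$ is non-decreasing on $[p,q]$, the distance between two such graphs cannot increase on any strip. It tends to zero as $r\downarrow0$, so they coincide. The unique graph is thus the one through the points $\big(\frac1{j+1},x_j(a)\big)$. It reaches $(1,x_0(a))$, and $\Delta U$ is bounded along it uniformly in $a$.

*Failure of the bound.* Let $E=[-1,0]\times\Gamma$ and $T=2/c$, so that $h_T\in\mathbb R\times N$ whenever $h_0\in E$. Take $\rho_0$ standard Gaussian, $0<\delta<\rho_0(E)$, $\ell(h,z)=\mathbf 1\{h\in\mathbb R\times N\}$, and $\Psi(u,v)=\lambda v$. Since $\mathbb R\times N$ is null, $\xi=1$ for every $\lambda$. On $E$, the left-hand side of (4) equals $\lambda$, while the right-hand side is bounded by a constant independent of $\lambda$. For large $\lambda$, (4) therefore fails with probability at least $\rho_0(E)>\delta$. ∎
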